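\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\veps}{\varepsilon}
\newcommand{\whn}{\widehat{\theta}_{n}}
\newcommand{\T}{^{\top}}
\newcommand{\cst}{C_{st}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dH}{\mathbb{H}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cvgp}{\overset{p}{\longrightarrow}}
\newcommand{\cvgd}{\overset{d}{\longrightarrow}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\numberwithin{equation}{section}

\begin{document}

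\title[A sharp threshold in nearly unstable processes]{A sharp threshold for covariance consistency and asymptotic normality in nearly unstable processes of growing order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a nearly unstable autoregression of fixed order with spectral radius $1-1/v_n$, the empirical covariance is consistent and the OLS estimator is asymptotically normal when $v_n = o(n)$, under assumptions on the eigenvalues of the companion matrix $A_n$. We determine how far these two properties extend when the order $p_n$ grows and the eigenvalues lie anywhere in the open unit disc. The process is stationary and its noise is i.i.d.\ with a finite sixth moment. If $p_n = o(n^{2/3})$, the two properties hold together if and only if $\sum_{k \geq 1} (\tr A_n^k)^2 = o(n)$. For arbitrary $p_n$ and $v_n \geq 2$, they hold for all processes with spectral radius at most $1-1/v_n$ if and only if $p_n^2 v_n = o(n)$. Beyond this threshold we give examples where the covariance is consistent and a $t$-statistic diverges. The obstruction is specific to the OLS: with a moment of order $8/\delta$, a sample-splitting estimator stays asymptotically normal when $p_n v_n = O(n^{1-\delta})$.
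\end{abstract}

\maketitle

\section{Introduction and motivation}

A stable autoregression may come very close to a unit root and keep a Gaussian limit theory. For the AR(1) process with coefficient $1 - 1/v_n$, \citet{GP06} and \citet{PM07} showed that the least squares (OLS) estimator is asymptotically normal as soon as $v_n = o(n)$. \citet{BP23} extended this to any fixed order, $1-1/v_n$ being now the spectral radius of the companion matrix. They prove that the normalized empirical covariance is consistent and that the OLS is asymptotically normal. They assume that the companion matrix converges to a matrix with distinct eigenvalues, whose unit roots belong to $\{-1,1\}$, and their full vector result needs a real spectrum. We ask where these two conclusions stop being true.

Consider the triangular array of order $p_n \geq 1$,
\begin{equation*}
X_{n,k} = \sum_{i=1}^{p_n} \theta_{n,i}\, X_{n,k-i} + \veps_k, \qquad \text{that is} \qquad \Phi_{n,k} = A_n \Phi_{n,k-1} + e\, \veps_k,
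\end{equation*}
where $\Phi_{n,k} = (X_{n,k}, \ldots, X_{n,k-p_n+1})\T$, $e = (1,0,\ldots,0)\T$ and $A_n$ is the companion matrix with first row $\theta_n\T$. Its eigenvalues $\lambda_{n,j}$, repeated according to multiplicity, satisfy
\begin{equation*}
\Theta_n(z) := 1 - \sum_{i=1}^{p_n} \theta_{n,i} z^i = \prod_{j=1}^{p_n} (1 - \lambda_{n,j} z).
\end{equation*}
The OLS estimator is
\begin{equation*}
\whn = S_n^{-1} \sum_{k=1}^n \Phi_{n,k-1} X_{n,k} \qquad \text{with} \qquad S_n = \sum_{k=0}^{n-1} \Phi_{n,k} \Phi_{n,k}\T.
\end{equation*}
The proofs of \citet{BP23} go through the inverse of $B_n = I - A_n \otimes A_n$. The answer to our question can be read from its trace. Set
\begin{equation}
\label{Tau}
\tau_n = \tr(B_n^{-1}) - p_n^2 = \sum_{k \geq 1} (\tr A_n^k)^2 = \sum_{i,j=1}^{p_n} \frac{\lambda_{n,i} \lambda_{n,j}}{1 - \lambda_{n,i} \lambda_{n,j}}.
\end{equation}
For a stationary process with i.i.d.\ noise having a sixth moment, and for $p_n = o(n^{2/3})$, we show that the two conclusions hold together exactly when $\tau_n = o(n)$. No assumption is made on the multiplicity, the separation or the convergence of the eigenvalues. In terms of the spectral radius, the condition $v_n = o(n)$ has to be replaced by $p_n^2 v_n = o(n)$, and this cannot be weakened.

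The limit theories near the unit circle that we know of keep the dimension fixed. This is the case in \citet{BC13}, in the uniform theory of \citet{HD23} and in the sequel \citet{BP23b}. The classical theory for growing orders, due to \citet{Berk74} and \citet{LR85}, assumes $p_n^3 = o(n)$ and a fixed spectral density bounded away from zero and infinity, which excludes near instability. The two sets of conditions cannot simply be combined: we give an example with $v_n = o(n)$ and $p_n^3 = o(n)$ in which normality fails.

The failure comes from a bias. For a fixed process, the bias of order $1/n$ was computed by \citet{SS88} and, in matrix form, by \citet{Pope90}. Our centering term is one part of their formulas. The closest work is that of \citet{MS23}, who show that with many autocorrelated regressors the OLS bias can be of first order, and that it is governed by an empirical analogue of $\tr A_n$. Their theorems treat errors that feed back into the regressors for finitely many periods, and they announce an extension to feedback that decays fast enough. Under near instability the feedback decays arbitrarily slowly, and all the traces in \eqref{Tau} matter.

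Our proofs start from the variance decomposition of \citet{BP23}. We replace their diagonalization, whose constants degenerate when eigenvalues cluster, by the functional calculus of the compressed shift, see \citet{Sarason67}. The associated orthonormal coordinates, and the function $q_n$ below, are familiar in system identification, see \citet{NHG99} and \citet{XL04}. Section \ref{Sec_Results} states the results, Section \ref{Sec_Tools} proves them and Section \ref{Sec_Appli} works out examples.

\section{Main results}
\label{Sec_Results}

We use three hypotheses. The first two are in force throughout, and the third is only needed in Theorem \ref{Thm_Crit}.

\begin{enumerate}[label=(H$_\arabic*$)]
\item \label{H1} \textit{Stationarity}. For each $n$, $\rho(A_n) < 1$ and $\Phi_{n,k} = \sum_{\ell \geq 0} A_n^\ell\, e\, \veps_{k-\ell}$ for $k \in \dZ$.
\item \label{H2} \textit{Noise}. The $\veps_k$ are i.i.d., their law does not depend on $n$, and $\dE[\veps_1] = 0$, $\dE[\veps_1^2] = 1$, $\dE[\veps_1^6] < \infty$.
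\item \label{H3} \textit{Growth of the order}. We have $p_n^3 = o(n^2 + n \tau_n)$.
\end{enumerate}

The unit variance is only a normalization, since $\whn$ is scale invariant. Hypothesis \ref{H3} holds if $p_n = o(n^{2/3})$. It also holds if $p_n = o(n)$ and $p_n^2 = O(\tau_n)$.

Let $\Gamma_n = \dE[\Phi_{n,0} \Phi_{n,0}\T]$, which is positive definite, and let $\widehat{\sigma}_n^2$ be the mean of the squared OLS residuals. For $a \in \dR^{p_n} \setminus \{0\}$, the standardized and studentized errors are
\begin{equation*}
Z_n(a) = \frac{\sqrt{n}\, a\T (\whn - \theta_n)}{(a\T \Gamma_n^{-1} a)^{1/2}} \qquad \text{and} \qquad t_n(a) = \frac{a\T (\whn - \theta_n)}{\widehat{\sigma}_n\, (a\T S_n^{-1} a)^{1/2}}.
\end{equation*}
A statistic is set to zero wherever it is undefined. With $\Vert \cdot \Vert$ the operator norm, the two properties under study are the following.
\begin{enumerate}
\item[(C)] \textit{Consistency of the covariance}. $\Vert n^{-1} \Gamma_n^{-1/2} S_n \Gamma_n^{-1/2} - I \Vert \cvgp 0$.
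\item[(N)] \textit{Asymptotic normality}. $Z_n(a_n) \cvgd \cN(0,1)$ for every deterministic sequence of non-zero vectors $a_n \in \dR^{p_n}$.
\end{enumerate}
For a fixed order $p$, (N) says that $\sqrt{n}\, \Gamma_n^{1/2} (\whn - \theta_n) \cvgd \cN_p(0, I)$.

\subsection{Empirical covariance and memory}

The length of the memory of the process will be measured by
\begin{equation*}
Q_n = \max_{\vert z \vert = 1} q_n(z) \qquad \text{where} \qquad q_n(z) = \sum_{j=1}^{p_n} \frac{1 - \vert \lambda_{n,j} \vert^2}{\vert 1 - \lambda_{n,j} z \vert^2}.
\end{equation*}
If $\rho(A_n) \leq 1 - 1/v_n$, then
\begin{equation}
\label{Crude}
p_n \leq Q_n \leq 2\, p_n v_n \qquad \text{and} \qquad \tau_n \leq p_n^2\, v_n.
\end{equation}

\begin{prop}
\label{Prop_Cov}
Assume that \ref{H1} and \ref{H2} hold.
\begin{enumerate}[label=(\roman*)]
\item If \textup{(C)} holds, then $Q_n = o(n)$.
\item \textup{(C)} holds if $p_n^3 + Q_n \tau_n = o(n^2)$. It also holds if $p_n^{2/r} Q_n = o(n)$ for some $r \geq 2$ such that $\dE[\vert \veps_1 \vert^r] < \infty$.
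\end{enumerate}
\end{prop}
\begin{proof}
See Section \ref{Sec_ProofCov}.
\end{proof}

\subsection{OLS estimation}

Let
\begin{equation*}
\dot{\theta}_n = (\theta_{n,1},\, 2 \theta_{n,2},\, \ldots,\, p_n \theta_{n,p_n})\T \qquad \text{and} \qquad \mu_n(a) = \frac{a\T \dot{\theta}_n}{(n\, a\T \Gamma_n^{-1} a)^{1/2}}.
\end{equation*}
We first expand the OLS around $\theta_n - \dot{\theta}_n/n$.

\begin{thm}
\label{Thm_Exp}
Assume that \ref{H1}, \ref{H2} and \textup{(C)} hold. Then, for every deterministic sequence of non-zero vectors $(a_n)$,
\begin{equation*}
Z_n(a_n) = G_n - \mu_n(a_n) + O_p(r_n) \qquad \text{with} \qquad r_n^2 = \frac{Q_n}{n} + \frac{p_n^3 + Q_n \tau_n}{n^2},
\end{equation*}
where $G_n \cvgd \cN(0,1)$. Moreover $\max_a \vert \mu_n(a) \vert = \sqrt{\tau_n/n}$, and this equals $\mu_n(\Gamma_n \dot{\theta}_n)$ when $\theta_n \neq 0$.
\end{thm}
\begin{proof}
See Section \ref{Sec_ProofExp}.
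\end{proof}

Let $G$ be a standard Gaussian variable and
\begin{equation*}
d_n = \sup_{a \neq 0}\, \sup_{x \in \dR}\, \vert \dP(Z_n(a) \leq x) - \dP(G \leq x) \vert,
\end{equation*}
so that (N) is equivalent to $d_n \to 0$. Our main result gives the asymptotic value of $d_n$.

\begin{thm}
\label{Thm_Crit}
Assume that \ref{H1}, \ref{H2} and \ref{H3} hold. Then
\begin{equation*}
\textup{(C)} \text{ and } \textup{(N)} \text{ both hold} \quad \Longleftrightarrow \quad \tau_n = o(n).
\end{equation*}
More precisely, whenever \textup{(C)} holds,
\begin{equation}
\label{Dist}
d_n = \dP\big( 2 \vert G \vert \leq \sqrt{\tau_n/n} \big) + o(1),
\end{equation}
and \eqref{Dist} remains true if $d_n$ is defined with $t_n$ instead of $Z_n$.
\end{thm}
\begin{proof}
See Section \ref{Sec_ProofCrit}.
\end{proof}

\begin{cor}
\label{Cor_Sharp}
Assume that \ref{H1} and \ref{H2} hold, and fix any sequences $p_n \geq 1$ and $v_n \geq 2$. Then \textup{(C)} and \textup{(N)} hold for every sequence $\theta_n \in \dR^{p_n}$ with $\rho(A_n) \leq 1 - 1/v_n$ if and only if
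\begin{equation*}
p_n^2\, v_n = o(n).
\end{equation*}
If $p_n \to \infty$ and $p_n = o(n^{2/3})$, the same equivalence holds for \textup{(N)} alone.
\end{cor}
\begin{proof}
See Section \ref{Sec_ProofCrit}.
\end{proof}

\begin{rem}
For bounded $p_n$, the criterion reduces to $n(1-\rho(A_n)) \to \infty$. This follows from \eqref{Crude}, from $Q_n \geq 1/(1-\rho(A_n))$ and from Lemma \ref{Lem_Slow} below. In that case the spectral assumptions of \citet{BP23} are not needed. On the other hand, they allow a general initial value and only use a moment of order $2+\nu$.
\end{rem}

There is a wide range in which the covariance is consistent and the OLS is not asymptotically normal. Normality can be restored there by Newton steps on separate blocks of data. Sample splitting is a classical device, see for instance \citet{Schick86}. Fix $0 < \delta < 1$ and let $m = \lfloor n^{1-\delta/4} \rfloor$ and $J = \lfloor 2/\delta \rfloor + 1$. For large $n$, define the blocks
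\begin{equation*}
\mathcal{I}_j = \{2jm+1, \ldots, (2j+1)m\} \quad (0 \leq j < J) \qquad \text{and} \qquad \mathcal{I}_J = \{2Jm+1, \ldots, n\},
\end{equation*}
with sizes $n_j$. Let $\theta^{(0)}$ be the OLS computed on $\mathcal{I}_0$, let $\widehat{\Gamma} = m^{-1} \sum_{k \in \mathcal{I}_0} \Phi_{n,k-1} \Phi_{n,k-1}\T$ and set, for $1 \leq j \leq J$,
\begin{equation*}
\theta^{(j)} = \theta^{(j-1)} + \frac{1}{n_j}\, \widehat{\Gamma}^{-1} \sum_{k \in \mathcal{I}_j} \Phi_{n,k-1} \big( X_{n,k} - \Phi_{n,k-1}\T \theta^{(j-1)} \big).
\end{equation*}

\begin{thm}
\label{Thm_Split}
Assume that \ref{H1} and \ref{H2} hold, that $\dE[\vert \veps_1 \vert^{8/\delta}] < \infty$ and that $Q_n = O(n^{1-\delta})$. Then \textup{(N)} holds with $\theta^{(J)}$ in place of $\whn$.
\end{thm}
\begin{proof}
See Section \ref{Sec_ProofSplit}.
\end{proof}

\section{Technical tools}
\label{Sec_Tools}

We drop the index $n$ from $p, A, \Gamma, \theta, q, Q$ and $\tau$. The constants $\cst$ depend only on the law of the noise and on the moment exponent in use. We write $\vert \cdot \vert$ for the Euclidean norm, $\Vert \cdot \Vert_F$ for the Frobenius norm and $^*$ for the conjugate transpose. Integrals and the norms $\Vert \cdot \Vert_r$ refer to the uniform probability measure on the unit circle.

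Let $\dH^2$ be the Hardy space, that is the closed span of $\{z^j : j \geq 0\}$ in $L^2$, and let $P_+$ be the orthogonal projection onto it. We use four classical results, see \citet{Duren70} for the first two and \citet{HH80} for the others.
\begin{itemize}
\item \textit{Beurling's theorem.} A non-zero closed subspace of $\dH^2$ invariant under multiplication by $z$ equals $\varphi \dH^2$ for some $\varphi$ with $\vert \varphi \vert = 1$ a.e.
\item \textit{M.~Riesz's theorem.} $P_+$ is bounded on $L^3$.
\item \textit{Burkholder's inequality}, combined with Minkowski's. For $r \geq 2$ and martingale differences $(m_k)$, $(\dE \vert \sum_k m_k \vert^r)^{2/r} \leq \cst \sum_k (\dE \vert m_k \vert^r)^{2/r}$.
\item \textit{The martingale CLT.} The row sums of a martingale difference array converge to $\cN(0,1)$ if the sum of the conditional variances tends to 1 in probability and the sum of the fourth moments tends to 0.
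\end{itemize}

\subsection{Linear algebra}

Set $Y_k = \Gamma^{-1/2} \Phi_{n,k}$, $T = \Gamma^{-1/2} A\, \Gamma^{1/2}$ and $b = \Gamma^{-1/2} e$. Let $\psi_j = T^j b$ for $j \geq 0$ and $\psi_j = 0$ for $j < 0$. Since $Y_k$ has identity covariance,
\begin{equation}
\label{Frame}
Y_k = T Y_{k-1} + b\, \veps_k = \sum_j \psi_j \veps_{k-j}, \qquad T T\T + b b\T = I, \qquad \sum_j \psi_j \psi_j\T = I.
\end{equation}
In particular $\Vert T \Vert \leq 1$. For $\vert z \vert = 1$ and $x \in \dC^p$, define
\begin{equation*}
\psi(z) = \sum_j \psi_j z^j = (I - zT)^{-1} b \qquad \text{and} \qquad f_x(z) = x\T \psi(z).
\end{equation*}
By \eqref{Frame}, $x \mapsto f_x$ is an isometry from $\dC^p$ onto a subspace $\cK$ of $\dH^2$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $\cK$.

\begin{lem}
\label{Lem_q}
We have $\vert \psi(z) \vert^2 = q(z)$, so that $\vert f_x \vert^2 \leq q\, \vert x \vert^2$. Moreover,
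\begin{equation*}
\int q = p, \qquad \int (q-p)^2 = 2\tau \qquad \text{and} \qquad \kappa := \int q^3 \leq 4p^3 + 8 Q \tau.
\end{equation*}
The vector $\beta = \Gamma^{1/2} \dot{\theta}$ satisfies $\beta\T \psi_j = \tr A^{j+1}$ for $j \geq 0$, and $\vert \beta \vert^2 = \tau$.
\end{lem}
\begin{proof}
With $D = I - zT$, \eqref{Frame} gives $b b\T = D + D^* - D D^*$. Hence $\psi(z) \psi(z)^* = D^{-1} + (D^{-1})^* - I$, and taking traces,
\begin{equation*}
\vert \psi(z) \vert^2 = \sum_{j=1}^p \Big( 2 \re \frac{1}{1 - \lambda_j z} - 1 \Big) = q(z) = p + 2 \re \sum_{k \geq 1} (\tr A^k)\, z^k.
\end{equation*}
The first two integrals follow. For the third, use $q^3 \leq 4p^2 q$ where $q \leq 2p$, and $q^3 \leq 4Q (q-p)^2$ elsewhere. Finally, $(I - zA)(1, z, \ldots, z^{p-1})\T = \Theta(z)\, e$, so that
\begin{equation*}
f_\beta(z) = \dot{\theta}\T (I - zA)^{-1} e = -\frac{\Theta'(z)}{\Theta(z)} = \sum_{j \geq 0} (\tr A^{j+1})\, z^j. \qedhere
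\end{equation*}
\end{proof}

For $g = \sum_h g_h z^h \in \dH^2$, the series $g(T) = \sum_h g_h T^h$ converges because $\rho(T) < 1$.

\begin{lem}
\label{Lem_Calc}
For $g \in \dH^2$, $w \in \dC^p$ and $r \geq 2$,
\begin{equation}
\label{Calc}
f_{g(T) w} = \Pi(g f_w), \qquad f_{g(T)^* w} = \Pi(\bar{g} f_w),
\end{equation}
\begin{equation}
\label{Norms}
\Vert g(T) \Vert_F^2 \leq \int q\, \vert g \vert^2, \qquad \Vert g(T) \Vert^r \leq \int q\, \vert g \vert^r.
\end{equation}
In addition, the norm of $\Pi$ on $L^3$ is bounded by an absolute constant.
\end{lem}
\begin{proof}
By \eqref{Frame}, $y^* T^h w = \sum_j (y^* \psi_{j+h})(\psi_j\T w) = \int \bar{f}_y z^h f_w$. Thus $y^* g(T) w = \int \bar{f}_y\, g f_w$ for all $y$ and $w$, which gives \eqref{Calc}. In particular $\vert g(T) w \vert^2 \leq \int \vert g f_w \vert^2$, and summing over the canonical basis gives the first bound in \eqref{Norms}. For unit vectors $y$ and $w$, we have $\int \vert f_y f_w \vert \leq 1$ and $\vert f_y f_w \vert \leq q$. H\"older's inequality then gives
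\begin{equation*}
\vert y^* g(T) w \vert^r \leq \int \vert g \vert^r \vert f_y f_w \vert \leq \int q\, \vert g \vert^r.
\end{equation*}
Lastly, $(f_x - f_x(0))/z = f_{T\T x}$, so $\dH^2 \ominus \cK$ is invariant under multiplication by $z$. By Beurling's theorem, $\Pi = P_+ - \varphi P_+ \bar{\varphi}$ with $\vert \varphi \vert = 1$, and Riesz's theorem applies.
\end{proof}

Write $R(x) = f_x(T)$. Then $R(x) b = x$ by \eqref{Frame}, and $R(x)$ commutes with $T$. Together with \eqref{Frame} and \eqref{Calc}, this gives
\begin{equation}
\label{R}
\begin{gathered}
R(x) \psi_j = T^j x, \qquad R(x) y = R(y) x, \qquad R(Tx) = T R(x), \\
R(x) = \sum_{j \geq 0} T^j x\, \psi_j\T, \qquad R(x) R(x)^* = \sum_{j \geq 0} (T^j x)(T^j x)^*.
\end{gathered}
\end{equation}
The next lemma explains why $Q$ is a memory length.

\begin{lem}
\label{Lem_Slow}
For all $h \geq 0$, $\Vert T^h \Vert^2 \leq Q/(h+1)$. There is a unit vector $w \in \dC^p$ such that $\vert w^* T^h w \vert \geq 1/2$ for $0 \leq h \leq Q/4$. Moreover, $Q \leq 32\, p + 512\, \tau$.
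\end{lem}
\begin{proof}
By \eqref{R} and \eqref{Norms},
\begin{equation}
\label{Energy}
\sum_{j \geq 0} \vert T^j x \vert^2 = \Vert R(x) \Vert_F^2 \leq \int q\, \vert f_x \vert^2 \leq Q \vert x \vert^2.
\end{equation}
The terms on the left are non-increasing, which proves the first claim. Choose $\zeta$ with $q(\zeta) = Q$ and let $w = \psi(\zeta)/\sqrt{Q}$. Then $w - \zeta^h T^h w = Q^{-1/2} \sum_{j < h} \zeta^j \psi_j$. By \eqref{Frame} and the Cauchy-Schwarz inequality, this vector has norm at most $\sqrt{h/Q}$, which proves the second claim. Applying \eqref{Energy} to $w$, and using $\int \vert f_w \vert^4 \leq Q$,
\begin{equation*}
\frac{Q}{16} \leq p + \int (q-p) \vert f_w \vert^2 \leq p + \sqrt{2 \tau Q} \leq p + \frac{Q}{32} + 16\, \tau. \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition \ref{Prop_Cov}}
\label{Sec_ProofCov}

Let
\begin{equation*}
\Sigma = \frac{1}{n} \sum_{k=1}^{n} Y_{k-1} Y_{k-1}\T, \qquad M = \frac{1}{\sqrt{n}} \sum_{k=1}^n Y_{k-1} \veps_k \qquad \text{and} \qquad s = \frac{1}{n} \sum_{k=1}^n \veps_k^2.
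\end{equation*}
Property (C) reads $\Vert \Sigma - I \Vert \cvgp 0$, and $s = 1 + O_p(n^{-1/2})$. In these coordinates, the Sylvester equation used by \citet{BP23} has an explicit solution.

\begin{lem}[Variance decomposition]
\label{Lem_Decomp}
We have $\Sigma = s I + \Delta_1 + \Delta_2$, where
\begin{equation*}
\Delta_1 = \frac{R(TM) + R(TM)\T}{\sqrt{n}} \qquad \text{and} \qquad \Delta_2 = \frac{R(Y_0) R(Y_0)\T - R(Y_n) R(Y_n)\T}{n}.
\end{equation*}
\end{lem}
\begin{proof}
Expanding $Y_k Y_k\T$ by \eqref{Frame} and summing over $1 \leq k \leq n$,
\begin{equation*}
\Sigma - T \Sigma T\T = s\, b b\T + \frac{(TM) b\T + b\, (TM)\T}{\sqrt{n}} + \frac{Y_0 Y_0\T - Y_n Y_n\T}{n}.
\end{equation*}
Multiply by $T^j$ on the left and by $(T^j)\T$ on the right, sum over $j \geq 0$ and use \eqref{R}.
\end{proof}

Suppose that $\dE \vert \veps_1 \vert^r < \infty$ with $r \geq 2$. Burkholder's inequality gives $\dE \vert x\T Y_k \vert^r \leq \cst \vert x \vert^r$, and a second application gives the same bound for $M$. Complex $x$ are handled through their real and imaginary parts. Taking $x = \psi(z)$ or $x = T\T \psi(z)$, we get
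\begin{equation}
\label{Mom}
\dE \vert f_V(z) \vert^r \leq \cst\, q(z)^{r/2} \qquad \text{for} \quad V \in \{ M, TM, Y_0, Y_n \}.
\end{equation}
By \eqref{Norms}, $\dE \Vert R(V) \Vert^r \leq \cst \int q^{1+r/2}$. Since this integral is at least 1, Lemma \ref{Lem_Decomp} yields
\begin{equation}
\label{CovRate}
\Vert \Sigma - I \Vert = O_p(\eta + \eta^2) \qquad \text{with} \qquad \eta = \frac{1}{\sqrt{n}} \Big( \int q^{1+r/2} \Big)^{1/r} \leq p^{1/r} \sqrt{\frac{Q}{n}}.
\end{equation}
For $r = 4$ we have $\eta^4 = \kappa/n^2$. This proves both parts of (ii).

For (i), take $w$ from Lemma \ref{Lem_Slow} and let $U_k = w^* Y_k$. Then
\begin{equation*}
w^* \Sigma w = \frac{1}{n} \sum_{k=0}^{n-1} \vert U_k \vert^2 = \sum_{i,j} (\re h_{ij})\, \veps_i \veps_j \qquad \text{with} \qquad h_{ij} = \frac{1}{n} \sum_{k=0}^{n-1} \overline{w^* \psi_{k-i}}\; w^* \psi_{k-j}.
\end{equation*}
The diagonal and off-diagonal parts of this quadratic form are uncorrelated, so its variance is at least $2 \sum_{i \neq j} (\re h_{ij})^2$. Now $2 (\re h_{ij})^2 = \vert h_{ij} \vert^2 + \re (h_{ij}^2)$, and
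\begin{equation*}
\sum_{i,j} \vert h_{ij} \vert^2 = \frac{1}{n^2} \sum_{k,\ell=0}^{n-1} \vert w^* T^{\vert k-\ell \vert} w \vert^2, \qquad \sum_{i,j} h_{ij}^2 = \frac{1}{n^2} \sum_{k,\ell=0}^{n-1} \vert \dE[U_k U_\ell] \vert^2 \geq 0.
\end{equation*}
Also $0 \leq h_{ii} \leq 1/n$ and $\sum_i h_{ii} = 1$. For each $k$, at least $\min(n, Q/4)$ values of $\ell$ satisfy $\vert k - \ell \vert \leq Q/4$. Therefore
\begin{equation*}
\operatorname{Var}(w^* \Sigma w) \geq \frac{1}{4} \min\Big( 1, \frac{Q}{4n} \Big) - \frac{2}{n}.
\end{equation*}
By \ref{H2}, $\dE[(w^* \Sigma w)^3] \leq \dE \vert U_0 \vert^6 \leq \cst$. Under (C), $w^* \Sigma w$ thus tends to 1 in mean square, which forces $Q = o(n)$. \qed

\subsection{Proof of Theorem \ref{Thm_Exp}}
\label{Sec_ProofExp}

We need two more lemmas.

\begin{lem}[Remainder terms]
\label{Lem_Rem}
Under \textup{(C)}, $\vert \Delta_1^2 M \vert + \vert \Delta_2 M \vert + \vert \Delta_2 \Delta_1 M \vert = O_p(\sqrt{\kappa}/n)$.
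\end{lem}
\begin{proof}
For $i = 1, 2$, let $V_i \in \{ TM, Y_0, Y_n \}$ and let $R_i$ be $R(V_i)$ or its transpose. By Lemma \ref{Lem_Calc}, H\"older's inequality and \eqref{Mom} with $r=6$,
\begin{equation*}
\vert R_1 R_2 M \vert \leq \Vert f_{V_1} \Vert_6\, \Vert f_{R_2 M} \Vert_3 \leq \cst \Vert f_{V_1} \Vert_6\, \Vert f_{V_2} \Vert_6\, \Vert f_M \Vert_6 = O_p(\sqrt{\kappa}).
\end{equation*}
This handles the first two terms. It also handles the third, provided that $\Vert R(Y_0) \Vert$ and $\Vert R(Y_n) \Vert$ are $O_p(\sqrt{n})$. These two variables have the same law, so we consider the first.

Let $F = \sum_{k=0}^{n-1} (T^k Y_0)(T^k Y_0)\T$ and let $y$ be a unit eigenvector for its largest eigenvalue, chosen as a measurable function of $Y_0$. Then
\begin{equation*}
\Vert F \Vert = \sum_{k=0}^{n-1} (y\T T^k Y_0)^2 \leq 2n \Vert \Sigma \Vert + 2 \sum_{k=0}^{n-1} \big( y\T (Y_k - T^k Y_0) \big)^2.
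\end{equation*}
The vector $Y_k - T^k Y_0$ is centered, independent of $Y_0$ and has covariance at most $I$. So the last sum has expectation at most $n$, and $\Vert F \Vert = O_p(n)$. By \eqref{R},
\begin{equation*}
R(Y_0) R(Y_0)\T = F + T^n R(Y_0) R(Y_0)\T (T^n)\T.
\end{equation*}
Since $\Vert T^n \Vert^2 \leq Q/n \to 0$ by Lemma \ref{Lem_Slow} and Proposition \ref{Prop_Cov}, we get $\Vert R(Y_0) \Vert^2 = O_p(n)$.
\end{proof}

\begin{lem}[Quadratic terms]
\label{Lem_Quad}
If $Q \leq n$, then for every deterministic real $p \times p$ matrix $\Omega$,
\begin{equation*}
\dE \vert M\T \Omega M - s \tr \Omega \vert \leq \cst \Vert \Omega \Vert_F.
\end{equation*}
\end{lem}
\begin{proof}
We may assume that $\Omega$ is symmetric and that $\Vert \Omega \Vert_F = 1$. Let $\omega_{i,j} = \psi_i\T \Omega \psi_j$, so that $\sum_{i,j} \omega_{i,j}^2 = 1$, and let $W_k = \sum_{t=1}^k Y_{t-1} \veps_t$. Then
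\begin{equation}
\label{QuadDec}
n (M\T \Omega M - s \tr \Omega) = \sum_{k=1}^n \veps_k^2\, (Y_{k-1}\T \Omega Y_{k-1} - \tr \Omega) + 2 \sum_{k=1}^{n-1} \veps_{k+1}\, Y_k\T \Omega W_k.
\end{equation}
The quadratic form $Y_k\T \Omega Y_k = \sum_{i,j} \omega_{i,j} \veps_{k-i} \veps_{k-j}$ has mean $\tr \Omega$ and variance at most $\cst$. So the first sum has absolute mean at most $\cst\, n$. The second sum is a martingale, and it is enough to show that $\dE[(Y_k\T \Omega W_k)^2] \leq \cst\, n$ for $k \leq n$. We have
\begin{equation*}
Y_k\T \Omega W_k = \sum_{t=1}^k\, \sum_{j < t}\, \sum_{i \leq k} \omega_{k-i,\, t-1-j}\; \veps_i \veps_j \veps_t,
\end{equation*}
and the squares of the coefficients add up to $k$. In the terms where $i = t$ or $i = j$, write $\veps_i^2 = (\veps_i^2 - 1) + 1$. This splits the sum into $\Lambda_0 + \Lambda_1 + \Lambda_2$, where
\begin{equation*}
\Lambda_1 = \sum_j \veps_j \sum_{t=1}^k \omega_{k-t,\, t-1-j}, \qquad \Lambda_2 = \sum_{t=1}^k \veps_t \sum_{j<t} \omega_{k-j,\, t-1-j} = \sum_{t=1}^k \veps_t \tr(\Omega T^{k-t+1}),
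\end{equation*}
and each term of $\Lambda_0$ is a product of centered functions of distinct $\veps$'s.

Two terms of $\Lambda_0$ are orthogonal unless they involve the same set of indices, and each set occurs at most three times. Hence $\dE[\Lambda_0^2] \leq \cst\, k$. By the Cauchy-Schwarz inequality, $\dE[\Lambda_1^2] \leq k \sum_{j,t} \omega_{k-t,\, t-1-j}^2 \leq k$. Finally, for any real polynomial $g$, \eqref{Norms} gives
\begin{equation*}
\Big\vert \sum_h g_h \tr(\Omega T^h) \Big\vert \leq \Vert g(T) \Vert_F \leq \sqrt{Q}\, \Vert g \Vert_2.
\end{equation*}
By duality, $\dE[\Lambda_2^2] \leq \sum_h (\tr \Omega T^h)^2 \leq Q \leq n$.
\end{proof}

We now prove the theorem. Let $u = \Gamma^{-1/2} a_n / \vert \Gamma^{-1/2} a_n \vert$. Then $\mu_n(a_n) = u\T \beta/\sqrt{n}$, so the last assertion follows from $\vert \beta \vert^2 = \tau$. With probability tending to one, $\Vert \Sigma^{-1} \Vert \leq 2$, $s \geq 1/2$ and $Z_n(a_n) = u\T \Sigma^{-1} M$. By Lemma \ref{Lem_Decomp},
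\begin{equation*}
\Sigma\, (s^{-1} M - s^{-2} \Delta_1 M) = M + s^{-1} \Delta_2 M - s^{-2} (\Delta_1^2 M + \Delta_2 \Delta_1 M).
\end{equation*}
Lemma \ref{Lem_Rem} then gives
\begin{equation}
\label{Step}
Z_n(a_n) = s^{-1} u\T M - s^{-2} u\T \Delta_1 M + O_p(\sqrt{\kappa}/n).
\end{equation}
The martingale $G_n = u\T M$ has conditional variance $u\T \Sigma u \cvgp 1$, and the fourth moments of its increments add up to $O(1/n)$. Hence $G_n \cvgd \cN(0,1)$.

Define $\Omega_1$ by $x\T \Omega_1 y = u\T T R(x) y$ for $x, y \in \dR^p$, and let $\Omega_2 = T R(u)$. By \eqref{R},
\begin{equation*}
\sqrt{n}\, u\T \Delta_1 M = u\T T R(M) M + M\T T R(M) u = M\T (\Omega_1 + \Omega_2) M.
\end{equation*}
By \eqref{Calc}, $\vert \Omega_1\T x \vert = \vert R(x)\T T\T u \vert \leq \Vert f_x f_{T\T u} \Vert_2$. Summing the squares over the canonical basis gives $\Vert \Omega_1 \Vert_F^2 \leq Q$, while \eqref{Energy} gives $\Vert \Omega_2 \Vert_F^2 \leq Q$. As for the traces, \eqref{Frame} and \eqref{R} give
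\begin{equation*}
\tr \Omega_1 = \sum_{j \geq 0} \psi_j\T \Omega_1 \psi_j = \sum_{j \geq 0} u\T \psi_{2j+1} = \frac{f_u(1) - f_u(-1)}{2},
\end{equation*}
so that $\vert \tr \Omega_1 \vert \leq \sqrt{Q}$, and Lemma \ref{Lem_q} gives
\begin{equation}
\label{Trace}
\tr \Omega_2 = \tr(T R(u)) = \sum_{j \geq 0} (u\T \psi_j) \tr A^{j+1} = u\T \beta.
\end{equation}
Since $Q = o(n)$, Lemma \ref{Lem_Quad} applies and
\begin{equation*}
u\T \Delta_1 M = s\, \mu_n(a_n) + O_p(\sqrt{Q/n}).
\end{equation*}
Inserting this in \eqref{Step} and using $\kappa \leq 4p^3 + 8Q\tau$, we get $Z_n(a_n) = s^{-1} (G_n - \mu_n(a_n)) + O_p(r_n)$. Replacing $s^{-1}$ by 1 costs $O_p(n^{-1/2} + \sqrt{\tau}/n)$, which is $O_p(r_n)$ because $Q \geq 1$. \qed

\subsection{Proof of Theorem \ref{Thm_Crit} and Corollary \ref{Cor_Sharp}}
\label{Sec_ProofCrit}

Assume (C). Then $Q = o(n)$ and, by \ref{H3}, $r_n^2 = o(1 + \tau/n)$. It is enough to prove \eqref{Dist} along subsequences on which $\tau/n$ converges in $[0, \infty]$.

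If the limit is finite, then $r_n \to 0$ and $Z_n(a_n) + \mu_n(a_n) \cvgd \cN(0,1)$ for every $(a_n)$. The Kolmogorov distance between $G - \mu$ and $G$ is $\dP(2 \vert G \vert \leq \vert \mu \vert)$. So the distance between $Z_n(a_n)$ and $G$ is $\dP(2 \vert G \vert \leq \vert \mu_n(a_n) \vert) + o(1)$. Choosing $a_n$ to attain the supremum in $d_n$ up to $1/n$ gives the upper bound in \eqref{Dist}. Choosing $a_n$ to maximize $\mu_n$ gives the lower bound. If the limit is infinite, then $Z_n(\Gamma \dot{\theta}) \cvgp -\infty$, and both sides of \eqref{Dist} tend to 1.

Since $\dE \vert M \vert^2 = p \leq Q = o(n)$, we have $\widehat{\sigma}_n^2 = s - M\T \Sigma^{-1} M / n \cvgp 1$. Therefore
\begin{equation*}
t_n(a_n) = \frac{Z_n(a_n)}{\widehat{\sigma}_n (u\T \Sigma^{-1} u)^{1/2}} = (1 + o_p(1))\, Z_n(a_n),
\end{equation*}
and the same argument applies to $t_n$.

By \eqref{Dist}, (C) and (N) imply $\tau = o(n)$. Conversely, let $\tau = o(n)$. Then $p^3 = o(n^2)$ by \ref{H3}, and $Q = o(n)$ by Lemma \ref{Lem_Slow}. Proposition \ref{Prop_Cov} gives (C), and \eqref{Dist} gives (N). The theorem is proved.

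\smallskip

In the corollary, sufficiency follows from \eqref{Crude} and the theorem, since $p^2 v_n = o(n)$ implies \ref{H3}. For necessity, consider $\Theta(z) = (1 - \lambda z)^p$ with $0 < \lambda < 1$, for which
\begin{equation}
\label{Cluster}
\tau = \frac{p^2 \lambda^2}{1 - \lambda^2} \qquad \text{and} \qquad Q = p\, \frac{1+\lambda}{1-\lambda}.
\end{equation}
For $\lambda = 1 - 1/v_n$ we have $\tau \geq p^2 v_n/8$. If (C) holds, then $p \leq Q = o(n)$, so $p^3 = o(n\tau)$ and \ref{H3} holds. If (N) holds too, the theorem gives $p^2 v_n = o(n)$.

For the last statement, choose instead $\lambda \leq 1 - 1/v_n$ such that $\tau = \min(n, p^2 v_n/8)$. By \eqref{Cluster}, $Q \leq 3p$ if $\lambda \leq 1/2$ and $Q \leq 9\tau/p$ otherwise. As $p \to \infty$ and $p = o(n^{2/3})$, we get $p^3 + Q\tau = o(n^2)$, so (C) holds. Then (N) forces $\tau = o(n)$, that is $p^2 v_n = o(n)$. \qed

\subsection{Proof of Theorem \ref{Thm_Split}}
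\label{Sec_ProofSplit}

Let $\Sigma_j$ and $M_j$ be defined like $\Sigma$ and $M$, on the block $\mathcal{I}_j$ and with $n_j$ in place of $n$. By stationarity and \eqref{CovRate} with $r = 8/\delta$,
\begin{equation*}
\Vert \Sigma_j - I \Vert = O_p\big( n^{\delta/8} \sqrt{Q/m} \big) = O_p(n^{-\delta/4}).
\end{equation*}
The matrices $D_j = I - \Sigma_0^{-1} \Sigma_j$ satisfy the same bound. The errors $\xi_j = \sqrt{n}\, \Gamma^{1/2} (\theta^{(j)} - \theta)$ obey $\xi_j = D_j \xi_{j-1} + \sqrt{n/n_j}\, \Sigma_0^{-1} M_j$, and $\xi_0 = \sqrt{n/m}\, \Sigma_0^{-1} M_0$. For a deterministic unit vector $u$, this gives
\begin{equation}
\label{Unroll}
u\T \xi_J = \sum_{j=0}^J \sqrt{n/n_j}\; u\T D_J \cdots D_{j+1} \Sigma_0^{-1} M_j.
\end{equation}
Since $\dE \vert M_0 \vert^2 = p \leq m$ for large $n$, the term $j=0$ is $O_p(n^{1/2 - J\delta/4}) = o_p(1)$.

Next we make the blocks independent. Let $Y_k' = Y_k - T^m Y_{k-m} = \sum_{i < m} \psi_i \veps_{k-i}$, and define $\Sigma_j'$, $M_j'$ and $D_j'$ with $Y'$ in place of $Y$. By Lemma \ref{Lem_Slow}, $\Vert T^m \Vert \leq 2^{-\lfloor m/\lceil 4Q \rceil \rfloor}$, which decays faster than any power of $n$. Also $\dE[\max_{0 \leq k < n} \vert Y_k - Y_k' \vert^2] \leq n p \Vert T^m \Vert^2$. Hence $\Vert \Sigma_j - \Sigma_j' \Vert$ and $\vert M_j - M_j' \vert$ are $O_p(n^{-K})$ for every $K$, and passing to the primed quantities changes \eqref{Unroll} by $o_p(1)$.

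The blocks are separated by $m$ indices, so the pairs $(\Sigma_j', M_j')$ are independent. Moreover $\dE[M_j' (M_j')\T] \leq I$. Conditioning on the other blocks shows that each term with $1 \leq j < J$ is
\begin{equation*}
O_p(\sqrt{n/m}\; n^{-\delta/4}) = O_p(n^{-\delta/8}).
\end{equation*}
In the same way, $u\T ((\Sigma_0')^{-1} - I) M_J' = o_p(1)$. As $n_J/n \to 1$, we obtain $u\T \xi_J = u\T M_J + o_p(1)$. This converges to $\cN(0,1)$ by the martingale CLT, as for $G_n$ above. \qed

\section{Applications and perspectives}
\label{Sec_Appli}

Throughout this section, \ref{H1} and \ref{H2} hold and $\rho_n = 1 - 1/v_n$ with $v_n \geq 2$.

\smallskip
\noindent \textit{Clustered roots.} Let $\Theta_n(z) = (1 - \rho_n z)^{p_n}$, so that $\tau_n \asymp p_n^2 v_n$ and $Q_n \asymp p_n v_n$ by \eqref{Cluster}. Suppose that $v_n \asymp n^\alpha$, $p_n \asymp n^\gamma$ and that the noise has moments of all orders. There are three regimes.
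\begin{itemize}
\item If $\alpha + 2\gamma < 1$, then (C) and (N) hold.
\item If $\alpha + \gamma < 1 \leq \alpha + 2\gamma$, then (C) holds and (N) fails, with $d_n \to 1$ when $\alpha + 2\gamma > 1$. The estimator of Theorem \ref{Thm_Split} with $\delta = 1 - \alpha - \gamma$ is asymptotically normal.
\item If $\alpha + \gamma \geq 1$, then (C) fails.
\end{itemize}
The multiplicity of the root is not the cause. For $v_n \geq 4$, any $p_n$ distinct real eigenvalues in $[1 - 2/v_n, 1 - 1/v_n]$ give the same orders for $\tau_n$ and $Q_n$, hence the same regimes.

\smallskip
\noindent \textit{Two contrasts with opposite behaviors.} Keep $\Theta_n(z) = (1 - \rho_n z)^{p_n}$ and take $v_n = \sqrt{n}$, $p_n = \lfloor n^{3/10} \rfloor$. Then $v_n = o(n)$ and $p_n^3 = o(n)$. Since $Q_n \tau_n \asymp n^{19/10}$, (C) holds and $r_n \to 0$. Consider
\begin{equation*}
L_n = (1, \rho_n^{-1}, \ldots, \rho_n^{-(p_n-1)})\T \qquad \text{and} \qquad L_n' = (1, \rho_n, \ldots, \rho_n^{p_n-1})\T.
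\end{equation*}
The first is the contrast on which \citet{BP23} base their $\chi_1^2$ statistic. We claim that
\begin{equation*}
t_n(L_n) \cvgd \cN(0,1) \qquad \text{whereas} \qquad t_n(L_n') \cvgp -\infty.
\end{equation*}
Indeed, $L_n$ is an eigenvector of $A_n$, so the associated unit vector $u$ is an eigenvector of $T$. By \eqref{R}, $T R(u)$ has rank one. Then \eqref{Trace} gives $\vert u\T \beta \vert \leq \Vert T R(u) \Vert_F \leq \sqrt{Q_n}$, and $\mu_n(L_n) \to 0$. On the other hand, by Lemma \ref{Lem_q} and \eqref{Frame},
\begin{equation*}
\Gamma_n \dot{\theta}_n = \sum_{j \geq 0} (\tr A_n^{j+1}) A_n^j e = p_n \rho_n (I - \rho_n A_n)^{-1} e = \frac{p_n \rho_n}{\Theta_n(\rho_n)}\, L_n',
\end{equation*}
so that $\mu_n(L_n') = \sqrt{\tau_n/n} \to \infty$. The claim follows from Theorem \ref{Thm_Exp}. Thus the usual confidence interval for $\sum_i \rho_n^{i-1} \theta_{n,i}$ has coverage tending to zero, and a simulation based on $L_n$ would not reveal it in the limit.

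\smallskip
\noindent \textit{Seasonal roots.} Let $\Theta_n(z) = 1 - (\rho_n z)^{p_n}$ with $p_n = o(v_n)$ and $p_n = o(n^{2/3})$. Then
\begin{equation*}
\tau_n = \frac{p_n^2\, \rho_n^{2p_n}}{1 - \rho_n^{2p_n}} \sim \frac{p_n v_n}{2},
\end{equation*}
so (C) and (N) hold together if and only if $p_n v_n = o(n)$. They do hold for the values of $p_n$ and $v_n$ of the previous example. The order and the moduli of the eigenvalues are therefore not enough to decide whether the OLS is asymptotically normal.

\smallskip
Some questions remain. Corollary \ref{Cor_Sharp} settles the uniform problem for (C) and (N) together, at all orders. For an individual sequence, we have not determined whether the criterion $\tau_n = o(n)$ survives without \ref{H3}, nor whether (N) can hold when (C) fails. Weaker moment assumptions and non-stationary initial values are not treated either.

\end{document}
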